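# A SHORT PROOF OF WATANABE'S CONVERGENCE THEOREMS FOR AN UNBOUNDED STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe (1992) proved two theorems on the almost sure convergence of a nonlinear Robbins–Monro algorithm in Hilbert space. They assume linear growth, a regression function pointing away from its root, and pathwise conditions on the gains and on the size and Lipschitz constants of partial sums of the errors. We prove both theorems from one summation by parts, applied to the logarithm of the squared distance plus one. The a priori growth bound on the iterates assumed in the original theorems is not needed.

## 1. Introduction

When the observations in the Robbins–Monro method [11] are dependent, it is natural to assume that their errors average out along almost every sample path, and then to argue deterministically. Fritz [3] and Györfi [4] did this for linear regression. Kushner and Clark [7] and Ljung [10] treated nonlinear regression under a boundedness assumption on the iterates. Watanabe [13] weakened boundedness to a growth condition and obtained two convergence theorems, called Theorems A and B.

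This paper gives a short, self-contained proof of both theorems under a subset of their hypotheses. We use $\log(1+\|x-\theta\|^2)$ in place of $\|x-\theta\|^2$, where $\theta$ is the root. The gradient of the logarithm decays at the rate at which the errors are allowed to grow, so the error estimates do not involve the size of the iterates. This removes the growth condition, and convergence follows without a preliminary proof of boundedness.

## 2. The Robbins–Monro Algorithm

Let $H$ be a real separable Hilbert space with zero element $O$, and let $(\Omega,\mathcal A,P)$ be a probability space. We seek a solution $\theta$ of $M(x)=O$, where $M:H\to H$ is Borel measurable. The $n$-th observation at the point $x$ is $M(x)+Z_n(x,\omega)$, with $Z_n$ jointly measurable.

*Algorithm:* Given $X_1\in H$ and positive gains $a_n$, put

$$X_{n+1}=X_n-a_n\{M(X_n)+Z_n(X_n)\},\qquad n=1,2,\dots \tag{2.1}$$

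We suppress $\omega$, and $Z_n$ always denotes the map $x\mapsto Z_n(x,\omega)$.

In [13] it is assumed that

$$\sup_n\delta_n\delta_{n+1}^{-1}<\infty,\qquad \sup_n\delta_n\|X_n\|<\infty\quad a.s., \tag{2.2}$$

where $\delta_n\downarrow0$ is the sequence that controls the averaged errors. For each theorem, the sum $\sum a_n\langle X_n,Z_n(X_n)\rangle$ is split there into three parts, which are estimated by means of (2.2). For Theorem B this is done twice, first for boundedness and then for convergence, each time with its own lemma on recursive inequalities. Here Lemma 1 replaces all these decompositions, and Lemma 2 replaces the two lemmas.

The earlier work closest to ours in method is that of Laruelle and Pagès [8]. They replace a Lyapunov function $L$ on $\mathbb R^d$ by $\sqrt{1+L}$ and then sum by parts. They require either a Lyapunov inequality for every value of the innovation, or a state-dependent error that is a scalar multiple of a bounded Lipschitz regression function. Liu, Chen and Zhang [9] prove boundedness under conditions of law-of-large-numbers type by rescaling and compactness, for Lipschitz fields on $\mathbb R^d$ with a limit at infinity. Karandikar and Rao [5] give a deterministic argument in Banach space, under a contraction condition and for errors that depend on the state through a scalar factor. These results do not cover the present setting, where $H$ may be infinite dimensional, $M$ may be discontinuous, and $Z_n$ may be a general Lipschitz map.

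The individual tools are classical. Logarithmic Lyapunov functions are common in stochastic stability theory [6], and summation by parts of state-dependent errors is used in [1] and [13]. The window condition in Lemma 2 is that of [7], and the proof of that lemma uses a dichotomy of the kind found in Derman and Sacks [2]. The last step in Theorem A is the deterministic form of the Robbins–Siegmund argument [12]. Our contribution is to combine them through the scale-free estimate (3.4).

## 3. Preliminaries

For a map $F:H\to H$, let $\|F\|_L$ be the least $c\in[0,\infty]$ such that

$$\|F(x)\|\le c(\|x\|+1),\qquad \|F(x)-F(y)\|\le c\|x-y\|,\qquad x,y\in H.$$

For an arbitrary sequence $\{X_n\}$ in $H$, put

$$p_n=(1+\|X_n\|^2)^{1/2},\qquad b_n=\frac{\|X_{n+1}-X_n\|}{p_n},\qquad \ell_n(F)=\frac{\langle X_n,F(X_n)\rangle}{p_n^2}. \tag{3.1}$$

Each $\ell_n$ is linear in $F$.

**LEMMA 1.** *Let $\{c_i\}$ be positive and nonincreasing, and let $F_n,\dots,F_k$ be maps of $H$ into itself whose partial sums $G_i=F_n+\dots+F_i$ satisfy $\|G_i\|_L<\infty$. Put $r_i=c_i\ell_i(G_i)-c_{i+1}\ell_{i+1}(G_i)$. Then*

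$$\sum_{i=n}^k c_i\ell_i(F_i)=c_k\ell_k(G_k)+\sum_{i=n}^{k-1}r_i, \tag{3.2}$$

*and*

$$|\ell_k(G_k)|\le2\|G_k\|_L,\qquad |r_i|\le\{3c_ib_i+2(c_i-c_{i+1})\}\|G_i\|_L. \tag{3.3}$$

**PROOF.** Formula (3.2) is summation by parts. Since

$$r_i=c_i\{\ell_i(G_i)-\ell_{i+1}(G_i)\}+(c_i-c_{i+1})\ell_{i+1}(G_i),$$

it suffices to show that, whenever $\|F\|_L<\infty$,

$$|\ell_i(F)|\le2\|F\|_L,\qquad |\ell_{i+1}(F)-\ell_i(F)|\le3b_i\|F\|_L. \tag{3.4}$$

Put $g_i=X_i/p_i^2$, so that $\ell_i(F)=\langle g_i,F(X_i)\rangle$. The first bound follows from $\|g_i\|\le1/p_i$ and $\|F(X_i)\|\le2p_i\|F\|_L$.

For nonzero vectors $u,u'$ in a real Hilbert space, squaring both sides verifies the inversion identity

$$\left\|\frac{u}{\|u\|^2}-\frac{u'}{\|u'\|^2}\right\|=\frac{\|u-u'\|}{\|u\|\,\|u'\|}.$$

Apply it to $u=(1,X_{i+1})$ and $u'=(1,X_i)$ in $\mathbb R\oplus H$, and keep only the $H$-component on the left. This gives $\|g_{i+1}-g_i\|\le b_i/p_{i+1}$. Therefore

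$$
\begin{aligned}
|\ell_{i+1}(F)-\ell_i(F)|&\le\|g_{i+1}-g_i\|\,\|F(X_{i+1})\|+\|g_i\|\,\|F(X_{i+1})-F(X_i)\|\\
&\le2b_i\|F\|_L+b_i\|F\|_L .
\end{aligned}
$$

Q.E.D.

For $T>0$ and positive numbers $a_n$ with $\sum a_n=\infty$, write

$$m(n,T)=\max\Big\{k\ge n-1\ \Big|\ \sum_{i=n}^k a_i\le T\Big\}.$$

Empty sums, and maxima over empty ranges, are taken to be zero.

**LEMMA 2.** *Let $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$. Let $v_n\ge0$, $h_n\ge0$ and real numbers $w_n$ satisfy*

$$v_{n+1}\le v_n-a_nh_n+w_n,\qquad n=1,2,\dots \tag{3.5}$$

*Suppose that*

(i) *for each $\eta>0$, the numbers $h_n$ with $v_n>\eta$ are bounded away from zero;*

(ii) *for some $T>0$, $\ \varepsilon_n=\max_{n\le k<m(n,T)}\big|\sum_{i=n}^kw_i\big|\to0$.*

*Then $v_n\to0$.*

**PROOF.** Fix $\eta>0$. Choose $c\in(0,\eta]$ such that $h_n\ge4c/T$ whenever $v_n>\eta$. Choose $N$ such that $a_n\le T/4$ and $\varepsilon_n\le c$ for all $n\ge N$.

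Let $n\ge N$ and $m=m(n,T)$. Then $m>n$ and $\sum_{i=n}^{m-1}a_i>T-a_m-a_{m+1}\ge T/2$. Since $m(i,T)\ge m$ for $i\ge n$, summing (3.5) gives

$$v_k\le v_i+c,\qquad n\le i\le k\le m. \tag{3.6}$$

If $v_i\le\eta$ for some $n\le i<m$, then $v_m\le2\eta$ by (3.6). Otherwise, summing (3.5) gives $v_m\le v_n-2c+c$. In either case

$$v_m\le\max\{2\eta,\ v_n-c\}.$$

Along the sequence $n_0=N$, $n_{r+1}=m(n_r,T)$, we therefore have $v_{n_r}\le\max\{2\eta,\,v_N-rc\}$. By (3.6), $v_k\le3\eta$ for all large $k$.

Q.E.D.

## 4. Assumptions

We keep the numbering of [13]. The quantities $\delta_n,\alpha_n,\beta_0,\beta_T$ are finite nonnegative random variables. All conditions are required for every $\omega$ in a set $\Omega_0$ of probability one. Theorem A uses the following.

**A0:** $\delta_n>0$ and $\delta_n\downarrow0$.

**A1:**

- (i) $\{a_n\}$ is nonincreasing, $\sum a_n=\infty$ and $\sum a_n^2<\infty$;
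- (ii) $D=\sup_n|a_n^{-1}-a_{n+1}^{-1}|<\infty$.

**A2:** For some constant $C$, $\ \|M(x)\|\le C(\|x\|+1)$ for all $x\in H$.

**A3:** $\displaystyle\inf_{\varepsilon<\|x-\theta\|<\varepsilon^{-1}}\langle M(x),x-\theta\rangle>0$ for every $0<\varepsilon<1$.

**A4:** $\|Z_n(x)\|\le\alpha_n(\|x\|+1)$ for all $n$ and $x$, and $\sum a_n^2\alpha_n^2<\infty$.

**A5:** $a_n\|Z_1+\dots+Z_n\|_L\le\beta_0\delta_n^3$ for all $n$.

**A6:** $\sum a_n\delta_n(1+\alpha_n)<\infty$.

Theorem B uses the following, with one fixed $T>0$.

**B0, B1, B2, B4:** These are A0, A1(i), A2 and A4, respectively.

**B3:** For some $\lambda>0$, $\ \langle M(x),x-\theta\rangle\ge\lambda\|x-\theta\|^2$ for all $x\in H$.

**B5:** $\big\|\sum_{i=n}^ka_i\delta_i^{-2}Z_i\big\|_L\le\beta_T$ whenever $n\le k<m(n,T)$.

**B6:** $\sup_n\sum_{i=n}^{m(n,T)}a_i\alpha_i<\infty$.

**REMARK.** In [13], each of A5 and B5 is written as two inequalities, namely the two that define $\|\cdot\|_L$. That paper also includes (2.2) in A0 and B0, includes A1(ii) in B1, and asks for B5 for every $T$. Thus its hypotheses imply ours, and the theorems below contain its Theorems A and B.

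## 5. Results

Both proofs start from the same inequality. Fix $\omega\in\Omega_0$. We may take $\theta=O$, because moving the origin to $\theta$ multiplies $C,\alpha_n,\beta_0,\beta_T$ by at most $1+\|\theta\|$. Use the notation (3.1) for the iterates (2.1). By A2, A4 and A1(i),

$$b_n\le2a_n(C+\alpha_n),\qquad\sum_n b_n^2<\infty. \tag{5.1}$$

Expanding $\|X_{n+1}\|^2$ gives

$$p_{n+1}^2/p_n^2=1-2a_n\ell_n(M)-2a_n\ell_n(Z_n)+b_n^2.$$

Since $\log t\le t-1$, inequality (3.5) holds with

$$v_n=\log(1+\|X_n\|^2),\qquad h_n=2\ell_n(M),\qquad w_n=b_n^2-2a_n\ell_n(Z_n). \tag{5.2}$$

Either A3 or B3 gives $h_n\ge0$. It remains to show that $v_n\to0$.

**THEOREM A.** *Under A0 to A6, $\ \|X_n-\theta\|\to0$ almost surely.*

**PROOF.** Apply Lemma 1 with $n=1$, $c_i=a_i$ and $F_i=Z_i$. By A1, $a_i-a_{i+1}\le Da_i^2$. Hence A5 gives

$$|a_k\ell_k(G_k)|\le2\beta_0\delta_k^3,\qquad |r_i|\le(3b_i+2Da_i)\beta_0\delta_i^3 .$$

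The first bound tends to zero. The second is summable by (5.1) and A6, since $\delta_i^3\le\delta_1^2\delta_i$. Thus $\sum a_i\ell_i(Z_i)$ converges, and by (5.1) so does $\sum w_i$.

By (3.5), the sequence

$$v_n+\sum_{i<n}a_ih_i-\sum_{i<n}w_i$$

is nonincreasing. It is also bounded below, so it converges. As $v_n$ and $h_i$ are nonnegative, it follows that $\sum a_ih_i<\infty$ and that $v_n$ has a finite limit. If this limit were positive, $\|X_n\|$ would have a finite positive limit, and A3 would give $\liminf h_n>0$. This is impossible because $\sum a_i=\infty$.

Q.E.D.

**THEOREM B.** *Under B0 to B6, $\ \|X_n-\theta\|\to0$ almost surely.*

**PROOF.** By (5.1) and B6, $K=\sup_n\sum_{i=n}^{m(n,T)}b_i$ is finite. For $n\le k<m(n,T)$, apply Lemma 1 with $c_i=\delta_i^2$ and $F_i=a_i\delta_i^{-2}Z_i$. By B5,

$$\Big|\sum_{i=n}^ka_i\ell_i(Z_i)\Big|\le\beta_T\{2\delta_k^2+3K\delta_n^2+2(\delta_n^2-\delta_k^2)\}=(2+3K)\beta_T\delta_n^2. \tag{5.3}$$

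The right side tends to zero and $\sum b_i^2<\infty$, so condition (ii) of Lemma 2 holds. Condition (i) holds because B3 gives

$$h_n\ge\frac{2\lambda\|X_n\|^2}{1+\|X_n\|^2}=2\lambda(1-e^{-v_n}).$$

Lemma 2 now yields $v_n\to0$.

Q.E.D.

**REMARK.** The same proofs give two further statements.

(a) Theorem A remains true with $\delta_n$ in place of $\delta_n^3$ in A5. The two bounds in its proof still tend to zero and are summable, respectively.

(b) Theorem B remains true when B0 and B5 are replaced by

$$\rho_n=\max_{n\le k<m(n,T)}\Big\|\sum_{i=n}^ka_iZ_i\Big\|_L\to0\quad\text{on }\Omega_0.$$

Indeed, Lemma 1 with $c_i=1$ and $F_i=a_iZ_i$ bounds the left side of (5.3) by $(2+3K)\rho_n$. This is the assertion of the closing remark of [13], without its hypothesis that $\sup_n\|X_n\|<\infty$.
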